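# Why Do Competing Recommendation Algorithms Serve the User? A Direct Proof of the Duopoly Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cao, Ma, Ning, and Sun show that two platforms competing for a user's attention adopt threshold recommendation algorithms that maximize her utility. Their proof rests on a free-boundary problem and the continuous-time Gittins index theorem. We give a self-contained proof that uses neither. One application of Itô's formula reduces the user's problem to a static division of time among three options, and the same division bounds each firm's revenue under any deviation. As in the original, firms take the user's choice rule as given. We prove equilibrium and user optimality for all parameters of the model and all nondegenerate priors. If both thresholds are at least one half, no other stationary algorithms form an equilibrium at every prior. This condition is implicit in the original proof, and we show that uniqueness can fail without it.

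**Keywords:** bandit, recommendation algorithm, multi-homing, competition, experimentation, Gittins index.

## 1 Introduction

A content platform learns about a user by showing her items that she may dislike. When a rival is one click away, she can decline to take part in these experiments. How much exploration survives, and whose interests does it serve?

Cao, Ma, Ning, and Sun (2024), henceforth CMNS, answer both questions in their Proposition 5. In equilibrium, each firm recommends niche content exactly when its confidence in the match exceeds a threshold set by the user's discount rate. The user does as well as if she controlled both platforms. No other pair of stationary algorithms is an equilibrium at all priors. (Our numbering and comments refer to their December 2022 manuscript.)

The original proof has several layers. It solves a monopoly stopping problem by smooth pasting and inverts the solution to obtain a Gittins index. It then invokes the continuous-time index theorem to solve the user's problem. Finally, it checks the firms' deviations one instant at a time. The last step is brief, but much of the difficulty lies in the index theorem.

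We replace these layers with two observations. First, the user's utility equals the discounted value of a concave function of the time she has given to each option, less a nonnegative penalty. The penalty is the gap between an explicit convex function and its tangent. Second, maximizing the concave function separately at each date produces the equilibrium path. This path incurs no penalty, so it is best for the user. A deviating firm can never obtain attention faster than on this path, so it is also best for each firm.

The tools are the Itô–Tanaka formula, optional sampling, and elementary Brownian path properties transferred by Girsanov's theorem. We solve no stopping problem, compute no value function, and assume no result about bandits. The argument also constructs the equilibrium path and covers history-dependent deviations.

One qualification is needed. The original uniqueness argument has each firm offer mass content at belief one half, which presupposes that both thresholds are at least one half. We prove uniqueness under that condition and give a counterexample when it fails. Equilibrium and user optimality do not require it.

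Section 2 discusses earlier work. Section 3 presents the model and the utility identity, and Section 4 gives the main result. Section 5 contains the counterexample, and Section 6 concludes. Proofs not given in the text are in the Appendix.

## 2 Literature Review

### Competing Algorithms

The closest work is CMNS. The model, thresholds, choice rule, and theorem are theirs. We also keep two ideas from their proof: niche revenue exceeds a half share of mass revenue, and uniqueness can be tested against a rival with an uninformative prior. Aridor et al. (2022) and Jagadeesan, Jordan, and Haghtalab (2022) study different games, in which bandit algorithms compete for a population of users.

### Multi-Armed Bandits

Karatzas (1984) computes indices for diffusions and proves that following the largest index is optimal. Mandelbaum (1987) gives each arm its own clock, as we do. El Karoui and Karatzas (1994) prove a general index theorem through auxiliary stopping problems. Bank and Küchler (2007), whom CMNS cite, prove one through a stochastic representation theorem. Bank and Föllmer (2003) give closed forms of such representations for diffusions. The short proof of Tsitsiklis (1994) concerns finite-state arms and does not cover this model.

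Replacing an arm's reward by the running minimum of its index is an established idea in this literature. It is the "prevailing charge" of Weber (1992). Applying Itô's formula to a process together with its running extremum goes back to Azéma and Yor (1979). Our contribution is to carry out the replacement with an explicit tangent gap, and to obtain both the equilibrium path and the firms' incentives from one exchange inequality.

## 3 Model

There are two firms, $j=1,2$, and one user. The firms discount at rate $r_f>0$ and the user at rate $r>0$. At each date, each firm offers mass content ($M$) or niche content ($N$). Mass content yields a flow $c$ and no information. Firm $j$ has two kinds of niche content. The kind that matches the user yields $\alpha_j$ on average and the other yields $1-\alpha_j$, where $1/2<c<\alpha_j<1$. These flows accrue both to the user and to the firm serving her.

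### 3.1 Learning and Attention

Let $\lambda_j(s)$ be the probability that firm $j$'s first kind is the match, after $s$ units of its niche content have been consumed. On this clock, the belief process of CMNS is

$$d\lambda_j=\rho_j\lambda_j(1-\lambda_j)\,dW_j,\qquad \rho_j=\frac{2\alpha_j-1}{\sqrt{\alpha_j(1-\alpha_j)}},\qquad \lambda_j(0)\in(0,1),$$

where $W_1,W_2$ are independent Brownian motions. The two kinds are equally informative, so, as in CMNS, $N$ denotes the likelier match. With $x_j=\max\{\lambda_j,1-\lambda_j\}$, its expected flow is

$$y_j(x_j)=1-\alpha_j+(2\alpha_j-1)x_j\ \ge\ \frac12\ >\ \frac c2. \tag{1}$$

Call mass content option $0$ and firm $j$'s niche content option $j$. A *plan* $T=(T_0,T_1,T_2)$ records the cumulative time given to each option. Its coordinates are nonnegative, nondecreasing, and sum to $t$ at date $t$, so they are Lipschitz. A plan cannot anticipate: the event $\{T_1(t)\le s_1,\ T_2(t)\le s_2\}$ depends only on the belief paths up to $s_1$ and $s_2$, and possibly on independent randomization. The user's utility is

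$$U(T)=E\int_0^\infty e^{-rt}\Big[c\,dT_0+\sum_{j=1}^2 y_j\big(x_j(T_j)\big)\,dT_j\Big].$$

### 3.2 The User's and Firms' Decisions

Let $\mu_j>0$ solve $\mu_j(1+\mu_j)=2r/\rho_j^2$, and define the *index*

$$G_j(x)=y_j(x)+(2\alpha_j-1)\frac{x(1-x)}{x+\mu_j}
=1-\alpha_j+(2\alpha_j-1)\frac{(1+\mu_j)x}{x+\mu_j}. \tag{2}$$

It is strictly increasing, and it exceeds $c$ exactly when $x$ exceeds

$$\hat\lambda_j=\frac{(c-1+\alpha_j)\mu_j}{(2\alpha_j-1)\mu_j+\alpha_j-c}. \tag{3}$$

These are equations (14) and (12) of CMNS, with $\gamma_u^j=1+2\mu_j$. We use them only as definitions.

The user follows the choice rule in their equation (15):

- Between two niche offers, she selects the higher index, with ties going to firm 1.
- Between a niche offer and a mass offer, she selects the niche offer if and only if its index exceeds $c$.
- Between two mass offers, she divides her time equally.

An *algorithm* maps a firm's history to its offer. It is *stationary* if it depends only on that firm's current belief. Firm $j$'s *threshold algorithm* offers $N$ exactly when $G_j(x_j)>c$, that is, when $\lambda_j\notin[1-\hat\lambda_j,\hat\lambda_j]$. This interval is empty if $\hat\lambda_j<1/2$.

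An *outcome* of two algorithms is a plan that gives all attention to the selected option at almost every date. To prevent a belief from moving spontaneously away from a resting point, we require *persistence*: if the selected option is certain to stay selected for as long as it is consumed, it is consumed forever. CMNS use this convention when they treat a switch to mass content as permanent. For niche content we need it only when $G_1(1/2)=G_2(1/2)>c$, where it implements their tie-breaking rule.

Let $R_j(t)$ be the integral of firm $j$'s expected flow revenue up to date $t$. Its profit is

$$E\int_0^\infty e^{-r_ft}\,dR_j(t)=r_f\,E\int_0^\infty e^{-r_ft}R_j(t)\,dt. \tag{4}$$

Two algorithms form an *equilibrium* if they have an outcome on which neither firm can improve by changing its algorithm.

### 3.3 Accounting for the User's Utility

Define each option's current index and *record low* by

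$$I_j(s)=G_j(x_j(s)),\qquad g_j(s)=\min_{u\le s}I_j(u),\qquad I_0=g_0\equiv c.$$

We compare what the user receives from a firm with what she would receive if it paid its record low. Fix a firm and omit its subscript. Put $\varphi(x)=x^{-\mu}(1-x)^{1+\mu}$. Differentiation gives

$$-\frac{\varphi}{\varphi'}=\frac{x(1-x)}{x+\mu},\qquad \tfrac12\rho^2x^2(1-x)^2\varphi''=r\varphi. \tag{5}$$

Thus $\varphi$ is decreasing and convex. For $x\ge m$, consider its normalized distance above the tangent at $m$:

$$h(x,m)=(2\alpha-1)\frac{\varphi(x)-\varphi(m)-\varphi'(m)(x-m)}{-\varphi'(m)}.$$

Convexity gives $0\le h_x\le1$ and hence $0\le h\le1$. On the diagonal $x=m$ we have $h=h_x=h_m=0$. By (2) and (5),

$$\tfrac12\rho^2x^2(1-x)^2h_{xx}=r(2\alpha-1)\frac{\varphi(x)}{-\varphi'(m)}=r\big[h-y(x)+G(m)\big].$$

Now let $m(s)=\min_{u\le s}x(u)$, so that $g=G(m)$, and put $w(s)=h(x(s),m(s))$. By Tanaka's formula, $x$ is a martingale with volatility $\rho x(1-x)$ plus a local time at $1/2$. Both this local time and $m$ move only on the diagonal, where the first derivatives of $h$ vanish. Itô's formula therefore gives

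$$w(s)=r\int_0^s\big(w-y(x)+g\big)\,du+Z(s), \tag{6}$$

where $Z$ is a Brownian integral with bounded integrand.

Enlarge firm $j$'s filtration by the rival's entire belief path and any randomization. By independence, $Z$ remains a martingale. For any plan, $T_j(t)\le t$ is a stopping time in this filtration, so $E\,Z(T_j(t))=0$. Evaluate (6) at $T_j(t)$, take expectations, and integrate against $e^{-rt}dt$. Fubini's theorem yields

$$E\int_0^\infty e^{-rt}w\,dt=E\int_0^\infty e^{-rt}\big(w-y(x)+g\big)\,dT_j,$$

with the integrands evaluated at $T_j(t)$. Solve for the term in $y$, sum over the firms, add mass content, and integrate the terms in $g_i$ by parts. This proves the following identity.

**Lemma 1** *Let $F(s_0,s_1,s_2)=\sum_{i=0}^2\int_0^{s_i}g_i(u)\,du$. Every plan satisfies*

$$U(T)=r\,E\int_0^\infty e^{-rt}F(T(t))\,dt-\sum_{j=1}^2E\int_0^\infty e^{-rt}\,w_j(T_j(t))\,\big(1-\dot T_j(t)\big)\,dt. \tag{7}$$

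*Here $w_j\ge0$, and $w_j=0$ whenever $I_j=g_j$.*

The user is thus penalized only for neglecting a firm whose index stands above its record low.

## 4 Competition

### 4.1 Dividing a Fixed Amount of Attention

Lemma 1 suggests maximizing $F(s)$ over triples $s\ge0$ with total $t$. Say that option $i$ *leads* at $s$ if $g_i(s_i)=\max_k g_k(s_k)$. Call $s$ *balanced* if every option with $s_i>0$ leads. The function $F$ is concave, with continuous partial derivatives $g_i$. Maximizers therefore exist, and they are exactly the balanced triples with total $t$.

In this subsection assume $\hat\lambda_1,\hat\lambda_2>1/2$, or equivalently $G_j(1/2)<c$ for both firms. The last step of the main proof removes this assumption. Call a function *flat at $p$* if it equals $p$ on an interval of positive length. Almost surely:

**(P1)** For $j=1,2$, we have $I_j(s)>g_j(s)$ for almost every $s$.

**(P2)** No two of $g_0,g_1,g_2$ are flat at the same level $p\ge c$.

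To see this, note that the log-odds of $\lambda_j$ has constant volatility and bounded drift. On bounded intervals its law is therefore equivalent to that of a scaled Brownian motion. At a fixed positive time, Brownian motion is almost surely neither at zero nor at a running extremum. Fubini's theorem gives (P1). Brownian motion also crosses a fixed level immediately after first reaching it. Hence $g_j$ is almost surely not flat at any one prescribed level above $G_j(1/2)$. Apply this to the level $c$. Then condition on firm 1's path and apply it to $g_2$ at the countably many levels $p\ge c$ where $g_1$ is flat. This gives (P2).

We can now prove the exchange property on which the rest of the argument depends.

**(E)** *If $s$ is balanced, and some option $i$ with $s_i'>s_i$ leads at $s'$, then $s'\ge s$ in every coordinate.*

Indeed, suppose $s_k'<s_k$. Then $k$ leads at $s$, and

$$g_i(s_i)\ \ge\ g_i(s_i')\ \ge\ g_k(s_k')\ \ge\ g_k(s_k)\ \ge\ g_i(s_i).$$

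Equality holds throughout, so $g_i$ and $g_k$ are flat at a common level. That level is at least $c$ because $k$ leads. This contradicts (P2).

Applying (E) to two balanced triples shows that there is exactly one with total $t$, and that its coordinates are nondecreasing in $t$. Denote it by $T^*(t)$.

**Lemma 2** *Suppose $\hat\lambda_1,\hat\lambda_2>1/2$. Then $T^*$ is an outcome of the threshold algorithms. Along $T^*$, a firm whose index is above its record low receives all of the user's attention.*

### 4.2 Equilibrium

The next result is Proposition 5 of CMNS, with the condition for uniqueness made explicit.

**Proposition 1** *In the model of Section 3:*

1. *For all priors in $(0,1)^2$, the threshold algorithms have a unique outcome, and it maximizes the user's utility over all plans.*
2. *For all such priors, the threshold algorithms form an equilibrium. Almost surely, no unilateral deviation raises a firm's cumulative revenue $R_j(t)$ at any date.*
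3. *If $\hat\lambda_1,\hat\lambda_2\ge1/2$, no other pair of stationary algorithms is an equilibrium for all such priors.*

Part 1 also shows that the user's choice rule is a best response to the threshold algorithms. The reason for part 2 is that a firm can advance its clock only by winning the user at every belief along the way, including its worst one. Withholding niche content cannot speed up this process. It can at most exchange niche revenue for the smaller revenue from shared mass content. Since the comparison holds at every date, the firms' discount rate plays no role.

## 5 Patient Users

When the user is sufficiently patient, both thresholds fall below one half and both threshold algorithms always offer niche content. A firm can then have beliefs at which it loses the user whatever it offers. Its recommendation at those beliefs is no longer determined.

**Proposition 2** *Suppose $c<G_1(1/2)<G_2(1/2)$. Let firm 2 always offer $N$, and let firm 1 offer $M$ exactly when $G_1(x_1)<G_2(1/2)$. These stationary algorithms differ from the threshold pair and form an equilibrium for all priors in $(0,1)^2$.*

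By (2), $G_j(1/2)\to\alpha_j$ as $r\to0$. The hypothesis therefore holds whenever $\alpha_1<\alpha_2$ and $r$ is small enough. The new equilibrium produces the same consumption as the threshold equilibrium, so the example affects only the uniqueness of the algorithms.

## 6 Conclusion

The user's optimum and the firms' incentives both follow from dividing attention according to record lows of the indices. Lemma 1 shows that the user cannot improve on this division, and the exchange property shows that neither firm can get ahead of it. The equilibrium concept remains that of CMNS, in which the user's choice rule is held fixed when a firm deviates. We have not classified all stationary equilibria when a threshold is below one half.

## Appendix

Throughout, $j$ is a firm and $k$ is its rival. When arguments are omitted, indices and record lows are evaluated at the current clock readings. Under the threshold algorithms, the choice rule selects the option with the largest $I_i$, with ties going to the lowest label.

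### Proof of Lemma 2

The event $\{T_1^*(t)\le s_1,\ T_2^*(t)\le s_2\}$ says that some balanced triple with total $t$ obeys these bounds. This can be checked from the paths up to $s_1$ and $s_2$, so $T^*$ is a plan.

Suppose $I_j>g_j$ at date $t$. Then $T_j^*(t)>0$, and $g_j$ equals a constant $p$ near $T_j^*(t)$. At all nearby dates, $j$ leads at level $p$. If another coordinate grew during those dates, that option would also lead, and its record low would be flat at $p$. By (P2) this is impossible, so $\dot T_j^*(t)=1$. The two firms cannot both have rate one, so the rival is at its record low. Hence $I_j>g_j\ge\max\{c,I_k\}$, and the rule selects $j$.

At the remaining dates both firms are at their record lows. By (P1), these dates have zero measure under $dT_1^*$ and $dT_2^*$, so $\dot T_0^*=1$ at almost all of them. At such a date $t>0$ we have $T_0^*(t)>0$. Balance gives $c\ge g_j=I_j$ for both firms, and the rule selects option $0$.

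For persistence, suppose the option $i$ selected at $t$ would stay selected forever. Its future indices are then at least the other options' current record lows. By balance, so are its past indices. Adding any amount to $T_i^*(t)$ therefore leaves the triple balanced, so $T^*$ stays with $i$. ∎

### Proof of Proposition 1

Steps 1 and 2 assume $\hat\lambda_1,\hat\lambda_2>1/2$. Step 4 extends them to all parameters.

**Step 1: The User**

The plan $T^*$ maximizes $F$ at every date, and by Lemma 2 its penalty in (7) is zero. Every plan has a nonnegative penalty. Hence $T^*$ maximizes $U$.

**Step 2: The Firms**

Let $k$ use its threshold algorithm and $j$ any algorithm, and let $T$ be any outcome. We claim that at every date $t$,

$$T_j\le T_j^*,\qquad\text{and}\qquad T_k\ge T_k^*\ \text{ if } T_0>0. \tag{A1}$$

Whenever option $j$ is selected, $I_j\ge\max\{c,I_k\}$. Thus $I_j(s)\ge\max\{c,g_k(T_k(t))\}$ for almost every $s\le T_j(t)$. If $T_j(t)>0$, continuity extends this to every such $s$, so $j$ leads at $T(t)$. If $T_j(t)>T_j^*(t)$, then (E) would make the total of $T(t)$ exceed $t$. This proves the first inequality.

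Mass content is selected only when $I_k\le c$, so $T_0(t)>0$ implies $g_k(T_k(t))\le c$. If also $T_k^*(t)>T_k(t)$, balance gives $g_k(T_k^*(t))\ge c$. Then $g_k$ is flat at $c$, contrary to (P2). This proves the second inequality.

Whether or not $T_0$ is zero, (A1) implies $T_j+T_0\le T_j^*+T_0^*$. Firm $j$ sells mass content only when its rival also offers it. Its mass revenue is therefore at most $cT_0/2$ under the deviation, while it is exactly $cT_0^*/2$ under the threshold algorithms. Writing $R_j^*$ for its revenue under the threshold algorithms along $T^*$, we obtain from (1)

$$R_j^*-R_j\ \ge\ \int_{T_j}^{T_j^*}y_j(x_j(s))\,ds+\frac c2\,(T_0^*-T_0)\ \ge\ \frac c2\,(T_j^*+T_0^*-T_j-T_0)\ \ge\ 0. \tag{A2}$$

By (4), the deviation is not profitable. This proves part 2.

If both firms use their threshold algorithms, (A1) applies to each. When $T_0(t)>0$, it gives $T_j(t)=T_j^*(t)$ for both firms. When $T_0(t)=0$, it gives $T(t)\le T^*(t)$. The totals agree, so $T=T^*$ in both cases. This completes part 1.

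**Step 3: Uniqueness**

Suppose $\hat\lambda_1,\hat\lambda_2\ge1/2$, and take stationary algorithms that form an equilibrium at all priors. Call a belief *low* if its index is at most $c$. Each firm has a low belief, namely $1/2$.

Start from any pair of low priors. If both firms offer $N$, either can earn $c/r_f$ by always offering $M$. Their equilibrium profits must then sum to at least $2c/r_f>1/r_f$, which is impossible because total flow revenue is below one. If exactly one firm offers $N$, it earns zero and could earn $c/(2r_f)$ by offering $M$. Hence both algorithms offer $M$ at every low belief.

Now give $k$ a low prior and $j$ any prior that is not low. If $j$ offers $M$ there, it earns $c/2$ forever. Its threshold algorithm would earn more than $c/2$ for a positive length of time, by (1), and $c/2$ afterwards. So $j$ offers $N$ there. This proves part 3.

**Step 4: Thresholds at or Below One Half**

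The only new issue is that $g_j$ becomes flat once $x_j$ reaches $1/2$, which may violate (P2). We break these ties in the order prescribed by the choice rule.

Put $b_0=c$ and $b_j=G_j(1/2)$, and let $\ell$ be the lowest label maximizing $b_i$. For each firm $j\ne\ell$, let $\theta_j\le\infty$ be the first clock time with $x_j=1/2$. In the definitions of leading and balance, replace $g_j(s)$ by

$$\tilde g_j(s)=g_j(s)-(s-\theta_j)^+.$$

Each modified function is almost surely not flat at any one prescribed level. At least one firm's function is modified, and if $\ell$ is a firm then $g_\ell>c$ throughout. The conditioning argument of Section 4.1 therefore gives (P2). Property (E) follows and defines $T^*$ as before.

It remains to check that no relevant clock passes $\theta_j$.

- A balanced triple has $s_j\le\theta_j$, because beyond $\theta_j$ we have $\tilde g_j<b_j\le b_\ell\le g_\ell$. In particular, $T^*(t)$ is also balanced for the original functions, so it maximizes the original $F$.
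- Against a threshold rival, every outcome has $T_j\le\theta_j$. Suppose $x_j$ reaches $1/2$. If $\ell=k$, the rival is selected from then on. If $\ell=0$, the rival is strictly preferred as long as its index exceeds $c$, and mass content is selected from then on. By persistence, $j$'s clock never restarts.
- In the persistence check of Lemma 2, a firm $j\ne\ell$ that stays selected forever has $\theta_j=\infty$, since at belief $1/2$ it loses to $\ell$.

The modified and original functions thus agree at all clock times reached. The proof of Lemma 2 and Steps 1 and 2 apply unchanged. ∎

### Proof of Proposition 2

Here $\ell=2$ in the notation of Step 4, and firm 2 is using its threshold algorithm. When $I_1<b_2$, firm 1 loses with either offer. The rule therefore selects the same option as under the threshold algorithms at every pair of beliefs. So $T^*$ remains an outcome, with $T_0^*=0$ and the same profits. Firm 1 cannot gain by deviating, by part 2 of Proposition 1.

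Suppose firm 2 deviates. Its niche content is still selected only when $I_2\ge\max\{c,I_1\}$, so $T_2\le T_2^*$ as in Step 2. Both indices always exceed $c$, so mass content is consumed only when both firms offer it. Hence $T_0(t)>0$ implies $g_1(T_1(t))<b_2$. Balance gives either $T_1^*(t)=0$ or $g_1(T_1^*(t))\ge b_2$, and in both cases $T_1(t)\ge T_1^*(t)$. Thus (A1) holds with $j=2$, and (A2) shows that firm 2 cannot gain. ∎
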